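\documentclass{article}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Many Objectives, Little Memory:\\ Optimal Tradeoffs for Online Minimax Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

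\begin{document}
\maketitle

\begin{abstract}
The framework of Lee, Noarov, Pai and Roth controls $d$ objectives in a changing game by keeping one weight per objective. We ask how closely their adversary-moves-first benchmark can be approached with only $S\ll d$ bits of memory. For $T$ rounds, $A$ actions per round and an oblivious adversary, we show that the optimal regret is $\min\{T,\sqrt{dT/S}+T\sqrt{\ln A/S}\}$, up to factors polylogarithmic in $dT$. As a consequence, online multicalibration, multicalibeating, sleeping experts and multi-group learning can all reach any constant accuracy in polylogarithmic memory. Memory also separates problems that the framework treats alike: over long horizons, the optimal error per round is about $1/\sqrt S$ for multicalibration and about $1/S$ for subsequence regret. With $\mathrm{poly}(d)$ actions, the same algorithm is optimal against adversaries who react to past actions. The matching lower bound holds already for learning from expert advice, where it closes a gap left by Peng and Rubinstein.
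\end{abstract}

\section{Introduction}

We study the memory needed for online minimax multiobjective optimization, a framework due to \citet{LNPR}. In round $t$ an adversary presents a new game with a loss function $\ell^t$ taking values in $[-1,1]^d$. The learner draws an action $a^t$, the adversary plays $y^t$, and the learner wants every coordinate of her total loss to be small. Her benchmark for the round is the \emph{adversary-moves-first} (AMF) value $w_A^t$, the bound she could place on all coordinates if she saw $y^t$ before acting. Lee et al.\ show that the \emph{AMF regret}
\[
R^T=\max_{j\in[d]}\sum_{t=1}^T\big(\ell^t_j(a^t,y^t)-w_A^t\big)
\]
can be held to $O(\sqrt{T\ln d})$. The logarithm invites very large $d$, such as one objective for every combination of a group, a forecaster and a prediction bucket. Their algorithm, however, stores the cumulative loss of each objective. We ask:
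\begin{center}
\emph{How well can a learner control $d$ objectives if she can remember only a few of them?}
\end{center}
The question arises because the game changes. In a fixed finite game the learner can simply count how often each pair of actions was played. A changing game need not have any short summary: it may, for instance, be defined by the current predictions of $d$ outside forecasters.

One might try to replace the exponential weights inside the framework by a small-memory experts algorithm. This fails. The learner's action is computed from the current weights, so the losses fed back to the experts algorithm depend on those weights, \emph{even when the adversary is oblivious}. Against losses of that kind, experts algorithms need linear memory \citep{PZ,PR}.

We give a different algorithm and prove it optimal. Suppose that the learner has at most $A$ actions per round and $S\le cd$ bits of memory, for a small constant $c$. Against an oblivious adversary her minimax AMF regret is
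\begin{equation}\label{eq:obl}
\tT\left(\min\left\{T,\ \sqrt{\frac{dT}{S}}+T\sqrt{\frac{\ln A}{S}}\right\}\right).
\end{equation}
Against an adaptive adversary, who sees her past actions, and for $d\le A\le \mathrm{poly}(d)$, it is
\begin{equation}\label{eq:ada}
\tT\left(\min\left\{T,\ \sqrt{\frac{dT}{S}}+\frac{T\sqrt d}{S}\right\}\right).
\end{equation}
Throughout, tildes hide factors polylogarithmic in $dT$ and nothing else. The upper bounds do not depend on the size or dimension of the adversary's action set.

The algorithm pictures the excess loss of each objective as a stack of tokens. It stores a random sample of the tokens, and protects an objective for a while when one of its sampled tokens has survived. Any objective with a tall stack is then protected, which bounds the regret. The main point is that protecting the \emph{sampled} objectives also keeps most \emph{unsampled} stacks short, which bounds the memory. We describe three consequences.

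\paragraph{Multicalibration and Multicalibeating:} For groups $\cG$, a fixed number of buckets and an oblivious adversary, the optimal multicalibration error with $S\le c|\cG|$ bits is $\tT(\min\{1,\sqrt{|\cG|/(ST)}+1/\sqrt S\})$. Over long horizons, error $\alpha$ therefore takes $\tO(\alpha^{-2})$ bits. Likewise, one can calibeat a family of forecasters on a family of overlapping groups in memory polylogarithmic in the sizes of both. We know of no earlier algorithm for either task with sublinear memory on general contexts.

\paragraph{Separating Notions of Regret:} Lee et al.\ obtain external regret, subsequence regret and multicalibration from one theorem, at one rate. Under a memory bound they come apart. External regret is $\tO(\sqrt{dT/S})$ \citep{PR}. We show that for $T\ge dS^2$, subsequence regret is $\tT(T/S)$, as are its special cases of sleeping experts and multi-group regret. In the same range the cumulative multicalibration error is $\tT(T/\sqrt S)$.

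\paragraph{A Tight Bound for Adaptive Expert Learning:} For external regret $\eps T$ against an adaptive adversary over long horizons, \citet{PR} show that $\tO(\sqrt d/\eps)$ bits suffice and that $\widetilde\Omega(\sqrt{d/\eps})$ are needed. We raise the lower bound to $\Omega(\min\{d,\sqrt d/\eps\})$, and extend their upper bound from experts to the whole framework.

\subsection{Additional Related Work}

The closest work concerns memory in the experts problem. \citet{SWXZ} proved an $\Omega(\sqrt{dT/S})$ lower bound on regret. \citet{PZ} gave the first sublinear-memory algorithm for general oblivious sequences, and \citet{PR} attained the optimal tradeoff. \citet{WZZ} study deterministic and robust prediction with advice, and \citet{BGWWZ} study regret on intervals. These algorithms compete with an expert by finding others that do about as well. In the AMF framework objectives conflict, and satisfying one need not help another; the second term of \eqref{eq:obl} shows that the problem is strictly harder. We take two ideas from Peng and Rubinstein: watching a coordinate without letting it influence play, and admitting coordinates for limited lifetimes at dyadic time scales. Our adaptive lower bound also follows their plan of disabling good experts once they are played.

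Our other tools have classical sources. The height of a stack is the CUSUM statistic of \citet{Page}. That enforcing a random sample of constraints leaves few violated is the principle behind $\eps$-nets \citep{HW} and the linear programming algorithm of \citet{Clarkson}. We combine it with Maurey's sparsification, as in the margin analysis of boosting \citep{SFBL}. Our lower bounds use the hide-and-seek argument of \citet{Shamir} and the direct-sum and data-processing methods of \citet{BJKS} and \citet{BGMNW}. The chain of learners in Section~\ref{sec:regret} is in the spirit of online boosting \citep{BKL} and of the averaging of iterates in \citet{ZAFS}.

Multicalibration is due to \citet{HKRR}, its online algorithm to \citet{GJNPR}, and calibeating to \citet{FH}. Orthogonal systems of groups, which we use for a memory lower bound, also appear in the rate lower bounds of \citet{CLNR}.

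\section{General Framework}

\subsection{The Setting}

We use the probabilistic version of the framework. Fix integers $d,T,A\ge2$. Round $t\in[T]$ between the Learner (she) and the Adversary (he) has three steps.
\begin{enumerate}
\item The Adversary reveals an \emph{environment}: a set $\cA^t$ of at most $A$ actions, a finite-dimensional convex compact set $\cY^t$, and a loss $\ell^t:\cA^t\times\cY^t\to[-1,1]^d$ whose coordinates are continuous and concave on $\cY^t$.
\item The Learner chooses $x^t\in\Delta\cA^t$, and the Adversary chooses $y^t\in\cY^t$.
\item The Learner draws $a^t\sim x^t$ and observes $y^t$.
\end{enumerate}
The AMF value is $w_A^t=\sup_{y\in\cY^t}\min_{x\in\Delta\cA^t}\max_j\E_{a\sim x}[\ell_j^t(a,y)]$, and $R^T$ is defined as above.

\begin{definition}[Memory]
The Learner uses $S$ bits if all that she carries out of round $t$ is a state $M^t\in\{0,1\}^S$. Her choice $x^t$ is a function of $t$, $M^{t-1}$, the current environment and fresh coins. The state $M^t$ is a function of these and of $a^t,y^t$.
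\end{definition}

\begin{definition}[Adversaries]
An \emph{oblivious} Adversary fixes all environments and moves before play, possibly at random. An \emph{adaptive} Adversary chooses the environment and move of round $t$ as a function of his coins and of $a^1,\dots,a^{t-1}$.
\end{definition}

Lee et al.\ also let the Adversary see $x^t$. In that case our question already has an answer, since even external regret requires $\Omega(d)$ bits \citep[Section 6.1]{PR}. We need one fact from the framework, a consequence of Sion's minimax theorem.

\begin{fact}[{\citealp[proof of Lemma 2.3]{LNPR}}]\label{fact:minimax}
For any weights $\chi\in\mathbb{R}^d_{\ge0}$ there is an $x\in\Delta\cA^t$ such that $\sum_j\chi_j(\E_{a\sim x}[\ell^t_j(a,y)]-w_A^t)\le0$ for all $y\in\cY^t$.
\end{fact}

\subsection{General Algorithm}

Assume for now that $T=2^h$. Fix an accuracy $\eps\in(0,1]$ and set
\[
\Lambda=\ln(dT^2),\qquad \eta=\eps^2/4,\qquad B=\Lambda/\eta,\qquad p=h\Lambda/T .
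\]
We assume $hB\le T$, which implies $p<1$ and $1/\eps\le T$. We measure losses in integer units:
\[
\nu_j^t(a)=\left\lfloor\frac{\ell_j^t(a,y^t)-w_A^t}{\eps}\right\rfloor\in\left[-\frac3\eps,\frac2\eps\right],
\qquad N_j(I)=\sum_{t\in I}\nu_j^t(a^t).
\]

\begin{definition}[Stacks]
Each coordinate $j$ has a last-in-first-out stack of tokens, initially empty. In round $t$, let $k=\nu_j^t(a^t)-4$. If $k\ge0$, then $k$ tokens are pushed. Otherwise $|k|$ tokens are popped, or all of them if there are fewer. The \emph{depth} of a token is the number of tokens above it. For an interval $I$ of rounds, $Q_j(I)$ is the number of tokens pushed on stack $j$ during $I$ that remain at the end of $I$.
\end{definition}

Equivalently, $Q_j(I)$ is the maximum of $N_j(I_0)-4|I_0|$ over all suffixes $I_0$ of $I$, including the empty one. The Learner does not store the stacks.

A \emph{dyadic interval} is a set of rounds of the form $(k2^i,(k+1)2^i]\subseteq[T]$. A \emph{pair} $(I,I')$ consists of the left half and the right half of a dyadic interval. There are $T-1$ pairs, and each round $t<T$ ends exactly one left half. Each round lies in at most $h$ left halves and at most $h$ right halves.

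\begin{definition}[Marks and Leases]
A token pushed in round $s$ receives an \emph{$I$-mark} with probability $p$ for each left half $I\ni s$, all independently. For a pair $(I,I')$, coordinate $j$ receives the \emph{lease} $(j,I')$ if its stack holds an $I$-marked token at the end of $I$.
\end{definition}

The Learner stores a mark as a triple $(j,I,\text{depth})$. This is enough to follow the token: each round she adds $\nu_j^t(a^t)-4$ to the depth, and the token has been popped if the result is negative.

\begin{algorithm}[H]
\caption{General Algorithm for a Learner with Little Memory}\label{alg:main}
\For{$t=1,\dots,T$}{
Let $\chi_j$ be the sum of $\exp(\eta z_{j,I'})$ over the current leases $(j,I')$ of coordinate $j$\;
Choose $x^t$ as in Fact~\ref{fact:minimax}, draw $a^t\sim x^t$, and observe $y^t$\;
Add $\nu_j^t(a^t)-1$ to the counter $z_{j,I'}$ of each lease, and delete the lease if $I'$ ends at $t$\;
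Update the depths of stored marks, delete those of popped tokens, and draw those of new tokens\;
\If{$t$ ends the left half of a pair $(I,I')$}{
Grant the lease $(j,I')$, with $z_{j,I'}=0$, to each $j$ that has an $I$-mark\;
Delete all $I$-marks\;}
}
\end{algorithm}

We use one property repeatedly: \emph{the coins that decide the $I$-marks are independent of the play through the end of $I$}, because they affect no action until then. In the analysis we fix the Adversary's coins. We first check that a lease protects its coordinate.

\begin{lemma}\label{lem:lease}
With probability at least $1-1/T$, every granted lease $(j,I')$ satisfies $N_j(I')\le|I'|+B$.
\end{lemma}
\begin{proof}
Give each of the fewer than $dT$ possible leases a counter that starts at $0$ and moves only while that lease is in force. Let $\Phi^t$ be the sum of $e^{\eta z}$ over these counters after round $t$. Write $g_j=\ell_j^t(a^t,y^t)-w_A^t\in[-2,2]$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
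\[
e^{\eta(\nu_j^t(a^t)-1)}\le e^{-\eta}e^{\eps g_j/4}\le e^{-\eta}(1+\eta+\eps g_j/4)\le1+e^{-\eta}\eps g_j/4 .
\]
By Fact~\ref{fact:minimax}, $\sum_j\chi_jg_j$ has nonpositive expectation over $a^t$. Hence $\E[\Phi^T]\le\Phi^0\le dT$, and $\Phi^T\le e^\Lambda$ with probability at least $1-1/T$. In that case each final counter $N_j(I')-|I'|$ is at most $\Lambda/\eta=B$.
\end{proof}

Call this event $\mathcal E$. Tall stacks almost always obtain leases, which gives the regret bound.

\begin{lemma}\label{lem:regret}
On $\mathcal E$, outside a further event of probability $1/T$, we have $R^T\le6\eps T+2$.
\end{lemma}
\begin{proof}
If $Q_j(I)\ge T/h$, the lease $(j,I')$ fails to be granted with conditional probability at most $(1-p)^{T/h}\le e^{-\Lambda}$. By a union bound, we may assume that this never happens. For every pair,
\[
Q_j(I\cup I')=\max\big\{Q_j(I'),\ Q_j(I)+N_j(I')-4|I'|\big\}.
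\]
If the lease was granted, the second term is at most $Q_j(I)+B\le Q_j(I)+T/h$. If not, it is at most $T/h+Q_j(I')$. A single round pushes fewer than $2/\eps$ tokens, so induction on the $h$ levels gives $Q_j([T])\le2/\eps+T$. Therefore $N_j([T])\le2/\eps+5T$. Rounding loses at most one unit per round, so $R^T\le\eps(2/\eps+6T)$.
\end{proof}

We turn to memory. The next lemma says that the leases protect most of the \emph{unsampled} tokens too. The play during $I'$ depends on the leases in a complicated way, so we prove a statement that holds for all plays at once. Set
\[
D=\frac{53\Lambda\ln(AT)}{\eps^2}\ \text{ for an oblivious Adversary},\qquad D=T(\ln A+2\Lambda)\ \text{ for an adaptive one}.
\]

\begin{lemma}\label{lem:sample}
On $\mathcal E$, outside a further event of probability $1/T$, every pair $(I,I')$ satisfies
\begin{align}
\sum_jQ_j(I)\,\big(N_j(I')-3|I'|-B\big)_+&\le\frac{D|I'|}{p}&&\text{if the Adversary is oblivious,}\label{eq:s1}\\
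\sum_{j:\,N_j(I')>|I'|+B}Q_j(I)&\le\frac{D|I'|}{pT}&&\text{if the Adversary is adaptive.}\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
Fix a pair, let $\tau=|I'|$, and condition on the play through the end of $I$. For $V\subseteq[d]$ let $q(V)=\sum_{j\in V}Q_j(I)$. Call $V$ \emph{missed} if none of its members receives a lease for $I'$. This has probability at most $e^{-pq(V)}$. So for any family $\cV$ of sets determined by the conditioning, with probability at least $1-e^{-2\Lambda}$,
\begin{equation}\label{eq:net}
p\,q(V)\le\ln|\cV|+2\Lambda\qquad\text{for every missed }V\in\cV .
\end{equation}
We use at most $T$ families per pair, so the total failure probability is at most $T^2e^{-2\Lambda}\le1/T$.

\emph{Adaptive Adversary.} The set $\{j:N_j(I')>\tau+B\}$ is a function of the actions taken during $I'$. It thus belongs to a fixed family of at most $A^\tau$ sets. On $\mathcal E$ it is missed, and \eqref{eq:net} gives \eqref{eq:s2}.

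\emph{Oblivious Adversary.} Now the set of vectors $\mathcal U=\{\nu^t(a):t\in I',a\in\cA^t\}\subset\mathbb R^d$ is fixed, and has size at most $AT$. For an integer $1\le r\le1/\eps$, let $k=\lceil13\Lambda/(\eps r)^2\rceil\le14\Lambda/(\eps r)^2$. Let $\cV_r$ consist of the sets
\[
V(\tilde v)=\{j:\tilde v_j>B/\tau+1+r\},
\]
where $\tilde v$ ranges over averages of $k$ elements of $\mathcal U$, with repetition allowed. Then $|\cV_r|\le(AT)^k$.

Whatever the play, the vector $v=N(I')/\tau$ is an average of elements of $\mathcal U$. Draw $k$ of its terms independently and uniformly. By Hoeffding's inequality, their average differs from $v$ by more than $r$ in some coordinate with probability at most $2d\exp(-2k\eps^2r^2/25)<1$. So some $\tilde v$ satisfies $\|\tilde v-v\|_\infty\le r$. On $\mathcal E$, leased coordinates have $v_j\le B/\tau+1$, and hence $V(\tilde v)$ is missed. It contains every $j$ with $v_j>B/\tau+1+2r$. By \eqref{eq:net},
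\[
q\big(\{j:v_j-B/\tau>1+2r\}\big)\le\frac{k\ln(AT)+2\Lambda}{p}\le\frac{16\Lambda\ln(AT)}{p\,\eps^2r^2}.
\]
For $r>1/\eps$ the set on the left is empty. Every real $u$ satisfies $(u-3)_+\le2\sum_{r\ge1}1[u>1+2r]$, and $32\sum_{r\ge1}r^{-2}<53$. Thus $\sum_jQ_j(I)(v_j-B/\tau-3)_+\le D/p$, which is \eqref{eq:s1}.
\end{proof}

A token can be old and deep only if its coordinate has had excess loss in proportion to the token's age. Lemma~\ref{lem:sample} limits the supply of such loss, and so limits the number of tokens.

\begin{lemma}\label{lem:tokens}
Let $H=2/\eps+hB$. If the conclusion of Lemma~\ref{lem:sample} holds, then the stacks never hold more than $Z=h\big(d(H+1)+h^2D/p\big)$ tokens in total.
\end{lemma}
\begin{proof}
Every prefix $[t]$ is a union of at most $h$ dyadic intervals. So it suffices to prove $\sum_jQ_j(K)\le Z/h$ for each dyadic interval $K$. Let $e$ be the last round of $K$. Call a token \emph{deep} if it was pushed during $K$ and is present after round $e$ at depth at least $H$. At most $d(H+1)$ tokens have smaller depth, so we must show that at most $h^2D/p$ are deep.

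Take a deep token, pushed on stack $j$ in round $s$. Its initial depth was below $2/\eps$, so $s<e$ and
\[
N_j((s,e])-4(e-s)\ge hB .
\]
The interval $(s,e]$ is the disjoint union of the right halves $I'$ of those pairs $(I,I')$ inside $K$ that have $s\in I$. There are at most $h$ such pairs, and for each of them the token is counted in $Q_j(I)$. Summing over these pairs,
\begin{equation}\label{eq:age}
\sum\big(N_j(I')-3|I'|-B\big)_+\ \ge\ e-s\ >\ 0 .
\end{equation}
Note also that the right halves of all pairs inside $K$ have total length at most $h|K|/2$.

For an adaptive Adversary, \eqref{eq:age} shows that each deep token is counted on the left of \eqref{eq:s2} for some pair. Hence there are at most $hD/p$ of them.

For an oblivious Adversary, sum \eqref{eq:age} over the deep tokens and apply \eqref{eq:s1}. Their ages $e-s$ total at most $hD|K|/(2p)$. Those pushed in the left half of $K$ have age at least $|K|/2$, so there are at most $hD/p$ of these. The same argument applies to every dyadic interval ending at $e$. The set $K\setminus\{e\}$ is covered by the left halves of at most $h$ such intervals, which gives the bound $h^2D/p$.
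\end{proof}

To make the memory bound hold surely, we add a cap. If the number of marks ever exceeds $U=2hpZ+\Lambda$, the Learner erases her records and plays arbitrarily from then on.

\begin{theorem}[Guarantee of Algorithm~\ref{alg:main}]\label{thm:alg}
Let $T=2^h$ and $\eps\in(0,1]$ satisfy $\eps^2T\ge4h\Lambda$. The capped algorithm has $\E[R^T]\le6\eps T+10$. The number of bits it uses is
\[
\tO\left(\frac{d}{\eps^2T}+\frac{\ln A}{\eps^2}\right)\ \text{ for oblivious Adversaries},\qquad
\tO\left(\frac{d}{\eps^2T}+T\ln A\right)\ \text{ for adaptive ones}.
\]
\end{theorem}
\begin{proof}
Consider the uncapped algorithm just after the marks are updated in round $t$, and condition on the play so far. The stored marks belong to left halves that end at $t$ or later, so their coins are independent of that play. If there are at most $Z$ tokens, the number $X$ of marks is binomial with mean at most $hpZ$. Then $\E[e^X]\le e^{2hpZ}$, so $\Pr[X>U]\le e^{-\Lambda}$. Together with the four lemmas, this shows that with probability at least $1-4/T$ the cap is never reached and $R^T\le6\eps T+2$. As $R^T\le2T$ always, the regret bound follows.

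The Learner stores at most $U$ marks. Her current leases were granted at no more than $h$ different times, so there are at most $hU$ of them. Each record consists of a constant number of integers of magnitude $\mathrm{poly}(dT)$. Finally, $U=\tO(pdH+D)=\tO(d/(\eps^2T)+D)$.
\end{proof}

Tuning $\eps$, and restarting periodically in the adaptive case, gives the upper bounds in \eqref{eq:obl} and \eqref{eq:ada}. The calculation is in Appendix~\ref{app:tuning}.

\begin{corollary}\label{cor:upper}
For all $T$ and all $1\le S\le d$, a Learner with $S$ bits can ensure $\E[R^T]=\tO(\sqrt{dT/S}+T\sqrt{\ln A/S})$ against oblivious Adversaries. She can ensure $\E[R^T]=\tO(\sqrt{dT/S}+T\sqrt{d\ln A}/S)$ against adaptive ones.
\end{corollary}

\begin{remark}
The proofs remain valid if $w_A^t$ is replaced, in both the algorithm and the benchmark, by any number in $[w_A^t,1]$ determined by the environment. Our applications supply such a number. The Learner then need not even read most objectives. She can draw in advance the marks of the at most $2/\eps$ tokens that each stack might receive, and evaluate only the coordinates that have a mark or a lease. There are $\tO(S)$ of these per round in expectation.
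\end{remark}

\subsection{Optimality}

\begin{theorem}[Oblivious Lower Bound]\label{thm:lower}
There is a constant $c>0$ such that, if $1\le S\le cd$ and $T\ge1/c$, every Learner with $S$ bits has
\[
\E[R^T]\ge c\min\left\{T,\ \sqrt{dT/S}+T\sqrt{\ln A/S}\right\}
\]
against some oblivious Adversary.
\end{theorem}
\begin{proof}[Proof sketch; see Appendix~\ref{app:lower}]
For the second term, the Adversary hides a table with $k\approx S/\ln A$ rows of $\log_2A$ bits, a little more than the Learner can store. In each round she must predict a random row. She errs persistently, and a Hadamard system of objectives turns her errors into regret $\Omega(T/\sqrt k)$. For the first term, he slightly biases one objective, and she cannot detect this in time.
\end{proof}

In particular, for fixed $d$, regret $o(T)$ requires $\Omega(d)$ bits. If $A$ is exponential in $d$, then so does a small constant regret per round.

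\section{No-X-Regret Learning with Little Memory}\label{sec:regret}

\paragraph{External Regret} In the experts problem, $\cA^t=[d]$, $\cY^t=[0,1]^d$ and $\ell_j^t(a,y)=y_a-y_j$. Here $w_A^t=0$, so AMF regret equals external regret. This special case is already as hard as the whole framework when the Adversary is adaptive.

\begin{theorem}[Adaptive Lower Bound]\label{thm:experts}
There is a constant $c>0$ such that, if $1\le S\le cd$ and $T\ge400S$, every Learner with $S$ bits has expected external regret at least $cT\min\{1,\sqrt d/S\}$ against some adaptive Adversary.
\end{theorem}
\begin{proof}[Proof sketch; see Appendix~\ref{app:experts}]
The Adversary hides $m=400S$ experts with advantage $\delta$. Once one of them is played, it loses its advantage for the rest of a phase of $m$ rounds. So the Learner needs $\Omega(m)$ different hidden experts in every phase, which is more than she can remember. To rediscover them takes $\Omega(d/\delta^2)$ bits of information, while only $mS$ bits pass through her memory in a phase.
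\end{proof}

If $T<400S$, then $T\sqrt d/S\le20\sqrt{dT/S}$. Thus Theorems~\ref{thm:lower} and~\ref{thm:experts}, with Corollary~\ref{cor:upper}, establish \eqref{eq:obl} and \eqref{eq:ada} for $S\le cd$ and $T\ge1/c$.

\paragraph{Subsequence Regret} In this setting \citep[Appendix E]{LNPR}, $\cH$ is a collection of $d$ pairs $(j,f)$, each consisting of an action $j$ and a weight function $f(t,a)\in[0,1]$. The available actions $\cA^t$ and the weights $f(t,\cdot)$ are revealed before round $t$. If $j\notin\cA^t$, then $f(t,\cdot)=0$. With action losses $y^t_a\in[0,1]$, the regret is
\[
R_\cH^T=\max_{(j,f)\in\cH}\sum_{t=1}^Tf(t,a^t)\big(y^t_{a^t}-y^t_j\big).
\]
Internal, sleeping experts and multi-group regret are special cases. The AMF value is $0$, so Corollary~\ref{cor:upper} applies. Over long horizons one can do better, because repairing any violated objective lowers one common loss. We use the following result.

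\begin{fact}[{\citealp[Theorem 1.1]{PR}}]\label{fact:PR}
For sufficiently large $d,T$ and $\mathrm{polylog}(dT)\le s\le d$, there is an algorithm for $d$ experts with losses in $[0,1]$ that uses space $s$ and has regret $\tO(\sqrt{dT/s})$ against any oblivious adversary, with probability $1-(dT)^{-\omega(1)}$.
\end{fact}

Duplicating experts if $d$ is small, we obtain expected regret $\tO(\sqrt{dT})$ with $\tO(1)$ bits.

\begin{theorem}[Subsequence Regret]
Against oblivious Adversaries, $S$ bits suffice for $\E[R_\cH^T]=\tO(T/S+\sqrt{dT})$. If $d\ge12S$, then every Learner with $S$ bits has $\E[R_\cH^T]\ge T/(24S)$ on some oblivious multi-group instance, and on some oblivious sleeping experts instance.
\end{theorem}
\begin{proof}
Run $k=S/\mathrm{polylog}(dT)$ independent copies of the algorithm above; the claim is trivial if $k<1$. Their experts are the pairs in $\cH$, together with one pair having $f=0$. In round $t$, let $a_0^t$ be the first available action. For $i=1,\dots,k$, copy $i$ selects a pair $(j,f)$. We set $a_i^t=j$ with probability $f(t,a^t_{i-1})$, and $a_i^t=a_{i-1}^t$ otherwise. All these actions are available. Writing $a=a_{i-1}^t$, copy $i$ then charges each pair $(j,f)$ the loss
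\[
y_a^t-f(t,a)(y_a^t-y_j^t)\in[0,1].
\]
These losses depend only on the Adversary and on earlier links of the chain, so they are oblivious to copy $i$. Let $L_i$ be the total loss of the sequence $(a_i^t)_t$, and let $R_i$ be the positive part of its subsequence regret. The best expert of copy $i$ has loss $L_{i-1}-R_{i-1}$. Hence
\[
\E[L_i]\le\E[L_{i-1}]-\E[R_{i-1}]+\tO(\sqrt{dT}).
\]
Summing over $i$ gives $\frac1k\sum_{i=0}^{k-1}\E[R_i]\le T/k+\tO(\sqrt{dT})$. The Learner draws $i\in\{0,\dots,k-1\}$ uniformly at the start and always plays $a_i^t$. The lower bound is proved in Appendix~\ref{app:lower}.
\end{proof}

These bounds match when $T\ge dS^2$. We have not determined the optimal subsequence regret for every shorter horizon.

\section{Multicalibration and Multicalibeating with Little Memory}

\subsection{Multicalibration}

\paragraph{Setting} In round $t$ the Learner sees a context $\theta^t\in\Theta$, predicts $a^t\in[0,1]$, and then sees a label $b^t\in[0,1]$. In this section the Adversary is oblivious. Given groups $\cG\subseteq2^\Theta$ and a partition of $[0,1]$ into $n$ equal buckets $B_n^i$, the multicalibration error is
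\[
\alpha=\max_{g\in\cG,\,i\in[n]}\frac1T\left|\sum_{t=1}^T1[\theta^t\in g]\,1[a^t\in B_n^i]\,(b^t-a^t)\right|.
\]

\begin{theorem}[Multicalibration]\label{thm:mc}
For $1\le S\le|\cG|$, a Learner with $S$ bits can ensure
\[
\E[\alpha]=\tO\left(\sqrt{\frac{n|\cG|}{ST}}+\frac1{\sqrt S}\right).
\]
Conversely, let $\Theta$ be a cube $\{\pm1\}^{d'}$ and let $\cG$ consist of its $2d'$ facets. If $S\le c|\cG|$ and $T\ge1/c$, then every Learner with $S$ bits can be forced to have $\E[\alpha]\ge\frac cn\min\{1,\sqrt{|\cG|/(ST)}+1/\sqrt S\}$, where $c>0$ is a constant.
\end{theorem}
\begin{proof}
We use the instantiation of \citet[Theorem 4.1]{LNPR}. The actions are the multiples of $1/(nT)$ in $[0,1]$, and the $d=2n|\cG|$ objectives are $\pm1[\theta^t\in g]1[a\in B_n^i](b-a)$. Answering $b$ with the nearest action shows that $w_A^t\le1/(2nT)$. So $\alpha T\le R^T+1$, and Corollary~\ref{cor:upper} applies.

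For the converse, take the two instances of Appendix~\ref{app:lower} with $A=2$. Their objectives all have the form $\pm\theta^t_j(y^t-a)/2$ for a sign vector $\theta^t$, and their analysis allows any action $a\in[-1,1]$. Rescaling $[-1,1]$ to $[0,1]$ turns their AMF regret into $\max_j|\sum_t\theta_j^t(b^t-a^t)|$. Splitting the sum over two facets and $n$ buckets bounds this by $2n\alpha T$.
\end{proof}

\subsection{Multicalibeating}

Let $\cF$ be a family of forecasters on $\Theta$, each taking at most $k$ values. The Learner \emph{$\beta$-calibeats} $f$ on $g$ if, on the $T_g$ rounds with $\theta^t\in g$, her mean squared error is at most $\beta$ above that of the best relabeling of the values of $f$. Let $\cG'$ consist of the groups in $\cG$ and their intersections with the level sets of the forecasters. \citet[proof of Theorem 4.3]{LNPR} show that multicalibration error $\alpha$ on $\cG'$ implies this property for all $f\in\cF$ and $g\in\cG$, with
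\[
\beta=2/n+n(k+2)\,\alpha T/T_g .
\]

\begin{corollary}[Multicalibeating]
Let $1\le S\le|\cG'|$ and $T\ge n|\cG'|$. With $S$ bits, the Learner can be multicalibrated on $\cG$ with expected error $\tO(S^{-1/2})$ and also $\beta(f,g)$-calibeat every $f\in\cF$ on every $g\in\cG$, where for each fixed sequence of contexts and labels
\[
\E[\beta(f,g)]\le\frac2n+\tO\left(\frac{nk}{\sqrt S}\cdot\frac{T}{T_g}\right).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:mc} to $\cG'$, and substitute its bound on $\E[\alpha]$ above.
\end{proof}

For bounded $k$, any constant accuracy on groups of constant frequency thus takes only $\mathrm{polylog}(|\cF||\cG|T)$ bits.

\appendix

\section{The General Framework: Omitted Proofs}

\subsection{Proof of Corollary~\ref{cor:upper}}\label{app:tuning}

Rounds with zero loss do not change $R^T$, so we may pad any horizon with them. Let $\lambda=C\log^C(dT)$ for a large enough constant $C$. If the accuracy $\eps$ chosen below exceeds $1$, the claim follows from $R^T\le2T$.

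\emph{Oblivious Adversary.} Pad $T$ to a power of two and set $\eps^2=\lambda(d/T+\ln A)/S$. Since $S\le d$, we have $\eps^2T\ge\lambda\ge4h\Lambda$. Theorem~\ref{thm:alg} gives expected regret $O(\eps T)$ with at most $S$ bits.

\emph{Adaptive Adversary.} If $S<2\lambda\ln A$, the claim again follows from $R^T\le2T$. Otherwise let $T_0$ be the largest power of two not exceeding $\min\{T,S/(\lambda\ln A)\}$, and set $\eps^2=\lambda d/(ST_0)$. Then $\eps^2T_0\ge\lambda$, and Theorem~\ref{thm:alg} applies to horizon $T_0$ with at most $S$ bits. Restart the algorithm every $T_0$ rounds. The total AMF regret is at most the sum of the regrets of the blocks, so
\[
\E[R^T]\le\lceil T/T_0\rceil(6\eps T_0+10)=O(\eps T)=\tO\big(\sqrt{dT/S}+T\sqrt{d\ln A}/S\big).
\]

\subsection{Lower Bounds against Oblivious Adversaries}\label{app:lower}

Each of our lower bounds uses a randomized Adversary that does not depend on the Learner. We may therefore fix all her coins, including those that draw $a^t$, and treat her as deterministic. An instance with fewer than $d$ objectives is padded with duplicates. Information is measured in nats. We start with two standard estimates.

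\begin{lemma}\label{lem:corr}
Let $u$ be uniform in $\{\pm1\}^N$, where $N\ge6S$. If the random vector $v\in[-1,1]^N$ takes at most $2^S$ values, then $\E\langle u,v\rangle\le N/2$, however $v$ depends on $u$.
\end{lemma}
\begin{proof}
For each fixed value of $v$, the variable $\langle u,v\rangle$ is subgaussian with variance proxy $N$. The maximum of $2^S$ such variables has expectation at most $\sqrt{2NS\ln2}\le N/2$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $M$ be an $S$-bit function of independent signs $\theta_1,\dots,\theta_N$, and let $\iota_j=I(M;\theta_j)$. Then $\sum_j\iota_j\le S\ln2$. If $\theta_j$ is fair, and changing its mean to $s\in[-\frac12,\frac12]$ changes the law of $M$ from $P$ to $P'$, then $\KL(P\|P')\le2s^2\iota_j$.
\end{lemma}
\begin{proof}
By independence, $\sum_j\iota_j\le I(M;\theta)\le S\ln2$. For the second claim, the laws of $M$ given $\theta_j=\pm1$ have densities $1\pm\phi$ with respect to $P$, where $|\phi|\le1$ and $\E_P[\phi]=0$. Then $P'$ has density $1+s\phi$. Since $-\ln(1+u)\le-u+u^2$ for $u\ge-\frac12$, we get $\KL(P\|P')\le s^2\E_P[\phi^2]$. On the other hand,
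\[
\iota_j=\tfrac12\E_P\big[(1+\phi)\ln(1+\phi)+(1-\phi)\ln(1-\phi)\big]\ge\tfrac12\E_P[\phi^2].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one instance for each term. In both, the objectives come in opposite pairs, and a mixture with mean $y$ makes them all vanish. Hence $w_A^t=0$.

\emph{The term $T\sqrt{\ln A/S}$.} Let $m=\min\{\lfloor\log_2A\rfloor,6S\}$, and let $k$ be the least power of two with $km\ge6S$. Then $km\le12S$. Let $W\in\{\pm1\}^{k\times k}$ be a Hadamard matrix. The Adversary draws a table $u\in\{\pm1\}^{k\times m}$ uniformly. In round $t$ he draws a row index $\rho^t\in[k]$ uniformly. He sets $\cA^t=\{\pm1\}^m$ and $\cY^t=[-1,1]^m$, and presents the $2km\le24S$ objectives
\[
\pm W_{r,\rho^t}\,(y_i-a_i)/2,\qquad r\in[k],\ i\in[m].
\]
His move $y^t$ is row $\rho^t$ of $u$.

Let $v^t\in[-1,1]^{k\times m}$ list the actions that the Learner would take in round $t$ for each row index. It is a function of $M^{t-1}$. Define the error table $e_{\rho,i}=\sum_{t:\rho^t=\rho}(u_{\rho,i}-a_i^t)$. Since $\rho^t$ is independent of $(u,M^{t-1})$, Lemma~\ref{lem:corr} gives
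\[
\E\langle u,e\rangle=\sum_{t=1}^T\frac{km-\E\langle u,v^t\rangle}{k}\ge\frac{Tm}2 .
\]
The largest entry of $We$ in absolute value is $2R^T$. Writing $e_i$ for column $i$ of $e$, we have
\[
\langle u,e\rangle\le\sum_{i=1}^m\sqrt k\,\|e_i\|_2=\sum_{i=1}^m\|We_i\|_2\le2m\sqrt k\,R^T .
\]
Thus $\E[R^T]\ge T/(4\sqrt k)=\Omega(T\min\{1,\sqrt{\ln A/S}\})$.

\emph{The term $\sqrt{dT/S}$.} Let $d'=\lfloor d/2\rfloor$ and $\delta=\frac12\min\{1,\sqrt{d'/(ST)}\}$. For small enough $c$ we have $\delta\sqrt T\ge16$. The environment of round $t$ is given by a sign vector $\theta^t\in\{\pm1\}^{d'}$. It has $\cA^t=\{\pm1\}$, $\cY^t=[-1,1]$ and objectives $\pm\theta_j^t(y-a)/2$.

Rounds are independent, and $y^t$ is always a fair sign. Under the law $P_0$, the vector $\theta^t$ is uniform and independent of $y^t$. The law $P_j$ differs only in that $\theta_j^t$ has mean $\delta y^t$ given $y^t$. Under each of these laws, $\theta^t$ by itself is uniform. The Adversary follows $P_0$ with probability $\frac12$, and otherwise a uniformly chosen $P_j$.

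Let $\Gamma=(y^t,M^t)_{t\le T}$. Apply the chain rule, and apply Lemma~\ref{lem:info} in each round given $y^t$ and $M^{t-1}$. The laws of $\Gamma$ satisfy
\[
\frac1{d'}\sum_j\KL(P_0^\Gamma\|P_j^\Gamma)\le\frac{2\delta^2TS\ln2}{d'}\le\frac12 .
\]
By Pinsker's and Jensen's inequalities, the average over $j$ of $\TV(P_0^\Gamma,P_j^\Gamma)$ is at most $\frac12$.

Let $C_j=\sum_t\E[\theta_j^ta^t\mid M^{t-1}]$. The Learner acts before seeing $y^t$, so $C_j$ is the same function of $\Gamma$ under all the laws. The sum $\sum_t\theta_j^t(y^t-a^t)$ equals $-C_j$ under $P_0$, and $\delta T-C_j$ under $P_j$, plus in each case a martingale of variance at most $4T$. Its absolute value is at most $2R^T$. Therefore
\[
2\E_0[R^T]+2\E_j[R^T]\ge\E_0|C_j|+\E_j|\delta T-C_j|-4\sqrt T\ge\delta T\big(1-\TV(P_0^\Gamma,P_j^\Gamma)\big)-4\sqrt T .
\]
The average of the right side over $j$ is at least $\delta T/4$. So $\E[R^T]\ge\delta T/16=\Omega(\min\{T,\sqrt{dT/S}\})$.

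The larger of the two bounds gives the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound for subsequence regret]
Take $k=6S$ disjoint groups, actions $\pm1$, and a uniform $u\in\{\pm1\}^k$. In each round a uniformly random group $\rho$ appears, and action $a$ has loss $1[a\ne u_\rho]$. By Lemma~\ref{lem:corr}, applied as above, the Learner's expected loss is at least $\frac14$ per round. Every group has an action with zero loss, so her multi-group regret is at least $1/k$ times her total loss. Its expectation is at least $T/(24S)$. For sleeping experts, use $2k$ experts $(\rho,\pm1)$, and let exactly the two belonging to the current group be awake.
\end{proof}

\section{No-X-Regret: Proof of Theorem~\ref{thm:experts}}\label{app:experts}

As before, we may assume that the Learner is deterministic. The environment is fixed, so her action in each round is a function of her state.

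\paragraph{Defining the Adversary} Let $m=400S$, $w=\lfloor d/m\rfloor$ and $\delta=\min\{\frac12,\frac1{30}\sqrt{w/S}\}$. For small enough $c$ we have $w\ge100$. Arrange $mw$ of the experts in $m$ rows of length $w$. The Adversary draws $J_1,\dots,J_m\in[w]$ independently and uniformly, once and for all. Call the experts $(i,J_i)$ \emph{special}.

Time is divided into phases of $m$ rounds. At the start of each phase he draws a fresh uniformly random set $V\subseteq[m]$ of \emph{active} rows. In each round every expert receives an independent sign as its reward, and its loss is $(1-\text{reward})/2$. The reward has mean $\delta$ if the expert is special, lies in an active row, and has not been played in an earlier round of the phase. All other rewards are fair, as are all rewards after the last complete phase.

\paragraph{Reducing regret to discoveries} Fix a phase, and let $F$ be the number of active rows whose special expert is played during it. The Learner's expected reward in the phase is $\delta\,\E[F]$. In each of its $m$ rounds, at least $|V|-F$ of the $m$ special experts have mean $\delta$. So the expected reward of the average special expert is at least $\delta(m/2-\E[F])$.

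We will show that $\E[F]\le0.06m$. The Learner's expected loss then exceeds that of the average special expert by at least $0.19\,\delta m$ per phase. Complete phases cover at least $T/2$ rounds, and the best expert is no worse than this average. Hence the expected regret is at least $\delta T/11=\Omega(T\min\{1,\sqrt d/S\})$.

\paragraph{Bounding discoveries} Number the rounds of the phase from $1$ to $m$, and let $\Gamma=(M^0,\dots,M^m)$ be the Learner's states. Write $J_V=(J_k)_{k\in V}$. Given $(M^0,V,J)$, the law of $\Gamma$ depends only on $(M^0,V,J_V)$. For a row $i$, define
\[
X_i=\big(M^0,\ V\setminus\{i\},\ J_{V\setminus\{i\}}\big).
\]
The event $i\in V$ has probability $\frac12$ and is independent of $(X_i,J_i)$. Given $X_i$, let $\pi_i$ be the law of $J_i$, let $P_i$ be the law of $\Gamma$ when $i\notin V$, and let $P_{ij}$ be its law when $i\in V$ and $J_i=j$. The event $G_{ij}$ that expert $(i,j)$ is played in the phase is determined by $\Gamma$. Therefore
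\begin{align}
\Pr[G_{iJ_i}\mid i\in V]&=\E\sum_j\pi_i(j)P_{ij}(G_{ij})\notag\\
&\le\E\,\TV(\pi_i,\mathrm{unif})+\E\,\frac1w\sum_j\TV(P_i,P_{ij})+\E\,\frac1w\sum_jP_i(G_{ij}).\label{eq:three}
\end{align}
We bound the average over $i$ of each term. In all three cases we use that conditioning on $i\notin V$ at most doubles the expectation of a nonnegative variable.

\emph{What she remembers.} The $J_i$ are independent, so for each fixed set $V$,
\[
\sum_{i\notin V}I(J_i;M^0,J_V)\le I(J_{[m]\setminus V};M^0\mid J_V)\le S\ln2 .
\]
The set $V$ is independent of $(J,M^0)$. Hence $I(J_i;X_i)$ is the average of $I(J_i;M^0,J_V)$ over the sets $V$ that omit $i$, and $\sum_iI(J_i;X_i)\le2S\ln2$. By Pinsker's and Jensen's inequalities, the first term of \eqref{eq:three} averages to at most $\sqrt{S\ln2/m}\le\frac1{20}$.

\emph{What she learns.} Given the realized values of $(V,J_V,M^0,\dots,M^{t-1})$, the rewards of round $t$ are independent signs, and $M^t$ is a function of them. Let $\iota_{ij}^t$ be the mutual information between $M^t$ and the reward of $(i,j)$ under this conditioning. By Lemma~\ref{lem:info}, $\sum_{i,j}\iota_{ij}^t\le S\ln2$. Given the past states, the reward distributions under $P_i$ and $P_{ij}$ differ only at $(i,j)$. That reward is fair under $P_i$, and has mean $0$ or $\delta$ under $P_{ij}$. The chain rule and Lemma~\ref{lem:info} give
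\[
\E\,\KL(P_i\|P_{ij})\le2\delta^2\sum_{t=1}^m\E[\iota_{ij}^t\mid i\notin V]\le4\delta^2\sum_{t=1}^m\E[\iota_{ij}^t].
\]
The average of this over $(i,j)$ is at most $4\delta^2S\ln2/w$. So the second term of \eqref{eq:three} averages to at most $\delta\sqrt{2S\ln2/w}\le\frac1{20}$.

\emph{What she guesses.} She plays at most $m$ experts in the phase. So the third term of \eqref{eq:three} averages to
\[
\frac1{mw}\sum_{i,j}\Pr[G_{ij}\mid i\notin V]\le\frac{2m}{mw}\le\frac1{50}.
\]

Adding the three bounds gives $\E[F]=\frac12\sum_i\Pr[G_{iJ_i}\mid i\in V]\le0.06m$, as required. \qed

\end{document}
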